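\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}

\title{Sequence Capacity and Minimal Dissipation of\\ Low-Load Asymmetric Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Associative memories with asymmetric couplings can step through their stored patterns, but the standard encoding spends one pattern on each step. We determine how much more can be encoded, and at what thermodynamic cost, for $N$ Glauber neurons coupled through $M$ random binary patterns. We work at low load, $M_0\le M\le N^c$, where $c$ is a small absolute constant and $M_0$ depends on the required quality of replay. At most $cM$ of the patterns serve as memories. With polynomially bounded couplings, the capacity for arbitrary sequences of memories is of order $M^2\ln N$ bits. Sequences of this size can be replayed autonomously for $\exp(N^{1/3})$ steps, at any retrieval overlap below one and any pace that a single neuron can follow. The entropy produced per neuron and step over a complete replay comes arbitrarily close to the minimum for any Glauber network whose neurons reach the same mean activities at the same times. The construction also generates branching sequences from input-driven finite automata, for polynomially many steps.
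\end{abstract}

\section*{Introduction}

Continuous-Time Recurrent Neural Networks (CTRNNs) can approximate any smooth dynamics over a finite time (Funahashi and Nakamura, 1993), but their equations specify neither noise nor energetic cost. Aguilera et al.\ (2025) obtained both from a stochastic associative memory. In their model, $N$ binary neurons interact through $M\ll N$ random patterns and an asymmetric $M\times M$ matrix $A$, and the overlaps with the patterns evolve like a small CTRNN. They encode a cycle with one pattern per step, compute the entropy production, and leave more complex sequences, including branching and context-dependent ones, to future work. Two questions follow. How much sequential information can $A$ hold against the noise of the neurons? How much must the network dissipate to express it?

Earlier work answers related questions. Asymmetric Hebbian rules store sequences of distinct patterns (Amari, 1972; Sompolinsky and Kanter, 1986), and repeated items are usually handled with delays or higher-order synapses (Guyon et al., 1988). Capacity calculations count the patterns that can be stored when $M$ is proportional to $N$ (D\"uring et al., 1998; Aguilera and De Martino, 2026). Low-rank networks are universal if the distribution of the patterns can be designed (Beiran et al., 2021). Noiseless threshold networks implement automata with $L$ states using of order $\sqrt L$ units (Indyk, 1995; Horne and Hush, 1996). On the thermodynamic side, Rooke et al.\ (2026) computed the work needed to drive an associative memory with external fields.

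Here we answer both questions for independent binary patterns, pairwise couplings and no delays, when $M$ is large but at most a small power of $N$, and a small fraction of the patterns serve as memories. For polynomially bounded couplings, the sequence capacity is of order $M^2\ln N$. Thus the length of a sequence can be quadratic in the number of patterns, and at fixed $M$ it is limited only by finite-size effects. This order of capacity is attained with nearly minimal entropy production.

The difficulty is that all patterns share the same neurons. Retrieving a memory changes the response of every other overlap, and it even reverses the sign of their leading nonlinearity. We remove this interference with a gain-control loop made of the patterns themselves. The remaining patterns can then run a general analog circuit, with polynomial precision and almost no dissipation. The circuit we run draws on known ideas: storage in the digits of a weight (Siegelmann and Sontag, 1994), extraction of digits by a periodic function (Yarotsky and Zhevnerchuk, 2020; Bournez and Pouly, 2020), evaluation of a polynomial with few products (Paterson and Stockmeyer, 1973), and alternating registers (Branicky, 1995).

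\section*{Asymmetric associative memories as sequence generators}

Each neuron $x_i\in\{\pm1\}$ carries a vector $\xi_i\in\{\pm1\}^M$ with independent uniform entries. The overlaps, the pattern fields and the local fields are
\begin{equation}
m=\frac1N\sum_i\xi_ix_i,\qquad y=\Theta+I(t)\,\Theta'+Am,\qquad h_i=\xi_i^\top y-\frac1N\,\xi_i^\top A\xi_i\,x_i .
\end{equation}
The last term removes the self-coupling, and the inverse temperature is absorbed in the parameters. At rate one, each neuron is redrawn with mean $\tanh h_i$. A \emph{network} is a choice of $(A,\Theta,\Theta')$, and $G$ is the largest absolute value of its entries. It is \emph{autonomous} if $\Theta'=0$, so that it ignores the input $I$. We write $|\cdot|$ for the maximum norm, $\ee_a$ for the coordinate vectors and $C$ for absolute constants.

The first $K$ patterns are the \emph{memories}, and the others are \emph{auxiliary}. A \emph{program} has states $0,\dots,L-1$, labels $a(s)\in\{1,\dots,K\}$ and a transition map $f$. Given input bits $I_0=0,I_1,I_2,\dots$, it generates
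\[
s_0=0,\qquad s_{j+1}=f(s_j,I_j),\qquad a_j=a(s_j).
\]
A \emph{cycle} is a program with $f(s,I)=s+1 \bmod L$. It represents an arbitrary sequence of $L$ memories, with repetitions allowed. The \emph{size} of a cycle is $L\ln K$, and that of any other program is $L\ln(KL)$.

We fix a retrieval overlap $\mu\in(0,1)$ and a step duration
\begin{equation}\label{eq:pace}
\tau>2\artanh\mu .
\end{equation}
No neuron can change its mean from $\mu$ to $-\mu$ in less time than the right-hand side. The input $I(t)$ equals $I_j$ for $|t-j\tau|\le\tau/4$ and is linear in between. The network starts from a \emph{cue}, in which the $x_i(0)$ are independent with means $\mu\xi_i^{a_0}$.

If $\mathcal S$ is the Shannon entropy of the neurons, the entropy produced up to time $T$ is
\begin{equation}\label{eq:EP}
\Sigma(T)=\mathcal S(T)-\mathcal S(0)+\int_0^T\sum_i\ang{h_i(\tanh h_i-x_i)}dt .
\end{equation}
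We compare it with the least cost of reversing one externally driven spin, a problem studied by Esposito et al.\ (2010):
\begin{equation}\label{eq:W}
W=\inf\Big\{\int_0^\tau h\,\dot u\,dt:\ h\text{ continuous},\ \dot u=-u+\tanh h,\ u(0)=\mu,\ u(\tau)=-\mu\Big\}.
\end{equation}
Let $d_j$ be the number of neurons with $\xi_i^{a_j}\ne\xi_i^{a_{j+1}}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Fix $\mu$ and $\tau$ as above and $\varepsilon>0$. Suppose that $M_0(\mu,\tau,\varepsilon)\le M\le N^c$ and $2\le K\le cM$. To every program of size at most $cM^2\ln N$ one can assign a network with $G\le N^{1/100}$, chosen independently of the patterns. With probability at least $1-e^{-N^{1/3}}$ over the patterns, the following hold for all these programs and all inputs, with $J=\max(L,N^c)$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-N^{1/3}}$, we have $|m(j\tau)-\mu\ee_{a_j}|\le\varepsilon$ for all $j\le J$.
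\item[(b)] $|\ang{x_i(j\tau)}-\mu\xi_i^{a_j}|\le\varepsilon$ for all $i$ and all $j\le J$.
\item[(c)] $\Sigma(n\tau)\le W\sum_{j<n}d_j+\varepsilon nN$ for all $n\le J$.
\item[(d)] For a cycle, the network is autonomous. With probability at least $1-e^{-N^{1/3}}$ there are times $0=t_0<t_1<\cdots$ such that $|t_{j+1}-t_j-\tau|\le\varepsilon$ and $|m(t_j)-\mu\ee_{a_j}|\le\varepsilon$ for all $j\le e^{N^{1/3}}$.
\end{enumerate}
\end{theorem}

We first show that the order $M^2\ln N$ and the constant $W$ are optimal. The construction follows in the next section.

\subsection*{Sequence capacity}

An autonomous network \emph{recalls} $(a_0,\dots,a_{L-1})$ if, with probability at least $1/2$, memory $a_j$ has strictly the largest overlap among the memories at time $j\tau$, for all $j<L$. For given patterns, the \emph{capacity} $\mathcal C$ is the largest value of $L\ln K$ such that every sequence of length $L$ is recalled by some network with $G\le N$. We write $\mathcal C_\infty$ for the same quantity with no bound on $G$.

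\begin{theorem}\label{thm:cap}
Under the assumptions of Theorem~\ref{thm:main} with $\varepsilon=\mu/3$, with probability at least $1-e^{-N^{1/3}}$ over the patterns,
\[
\tfrac c2\,M^2\ln N\le\mathcal C\le CM^2\ln N,\qquad \mathcal C\le\mathcal C_\infty\le CM^3\ln N .
\]
The upper bounds hold for every choice of patterns.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:main}(a). For the upper bounds, put $D=M^2+M$ and $T=L\tau$, and suppose that all $K^L$ sequences are recalled. We may assume that $N$ is large and $\tau\le N$.

Round the $D$ parameters of a network towards zero, to multiples of $\eta=1/(2DNT)$. Each local field changes by at most $D\eta$. The two networks can therefore be coupled to agree up to time $T$ with probability at least $1-NTD\eta/2=3/4$. So the rounded network produces the recalled sequence with probability at least $1/4$. A given network and cue can do this for at most four sequences. Hence, for $G\le N$,
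\[
K^L\le4K\,(4DN^2T+1)^D .
\]

For unbounded parameters, drive all networks with the same randomness. At the $k$th update, the chosen neuron is set to $+1$ exactly when $h_i$ exceeds a random threshold $\vartheta_k$. The field $h_i$ is a linear function of the parameters. It is determined by $\xi_i$ and by $\sum_{l\ne i}\xi_lx_l$, which takes at most $N^M$ values. Suppose that there are at most $4NT$ updates, an event of probability at least $3/4$. The trajectory is then determined by $a_0$ and the truth values of at most $4N^{M+1}T$ linear inequalities. In $D$ variables, $n$ inequalities have at most $(n+1)^D$ patterns of truth values. Each sequence is produced on this event with probability at least $1/4$, so taking expectations gives
\[
K^L\le4K\,(4N^{M+1}T+1)^D .
\]
Either display forces $L\le N^4$. Substituting this in its right-hand side gives the stated bound.
\end{proof}

\subsection*{Thermodynamics of sequence replay}

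The next bound is a convexity argument of a familiar kind. It allows arbitrary couplings and external control.

\begin{proposition}\label{prop:speed}
Consider Glauber dynamics with unit update rates and any fields $h_i(x,t)$ that are continuous in $t$ and independent of $x_i$. If property (b) holds for $j\le n$ and $\varepsilon$ is small enough, then
\[
\Sigma(n\tau)\ge(W-C_{\mu,\tau}\,\varepsilon)\sum_{j<n}d_j .
\]
\end{proposition}

\begin{proof}
Let $\mathcal L(u,\nu)=(\nu-u)(\artanh\nu-\artanh u)$. This is the symmetrized relative entropy of two spins with means $u$ and $\nu$, so it is nonnegative and jointly convex. Conditioning on the other neurons and using Jensen's inequality,
\[
\dot\Sigma=\sum_i\ang{\mathcal L\big(\ang{x_i\mid x_l,\ l\ne i},\ \tanh h_i\big)}\ge\sum_i\mathcal L(u_i,\nu_i),
\]
where $u_i=\ang{x_i}$ and $\nu_i=\ang{\tanh h_i}$. These satisfy $\dot u_i=-u_i+\nu_i$.

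Let $W(u,u')$ be the infimum of $\int_0^\tau\mathcal L\,dt$ over such paths from $u$ to $u'$. It is convex and even. It equals $W$ at $(\mu,-\mu)$, since there $\int\dot u\artanh u\,dt=0$. By \eqref{eq:pace}, a constant $\nu$ is admissible for all nearby endpoints. So $W(u,u')$ is finite, and hence Lipschitz, near $(\mu,-\mu)$. Apply this in step $j$ to each of the $d_j$ neurons that reverse.
\end{proof}

For distinct memories, $d_j$ is close to $N/2$. Taking $\arcsin u$ linear in time gives $W\le(4\arcsin^2\mu+o(1))/\tau$ as $\tau\to\infty$, so the minimal cost of a step vanishes for slow replay.

\section*{Asymmetric associative memories as programmable CTRNNs}

An \emph{$\eta$-solution} of a differential equation is an absolutely continuous curve that satisfies it up to an error $\eta$ at almost every time. The symbol $Q^{O(1)}$ denotes a quantity bounded by an absolute power of $Q$. We often use the following consequence of variation of constants:
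\begin{equation}\label{eq:filter}
\dot d=-\alpha(t)d+r(t),\quad\re\alpha\ge\alpha_0>0\qquad\Longrightarrow\qquad|d(t)|\le|d(0)|\,e^{-\alpha_0t}+\sup|r|/\alpha_0 .
\end{equation}

\subsection*{Finite-size noise and the mean-field equation}

The mean-field dynamics is
\begin{equation}\label{eq:MF}
\dot m=-m+\Phi(\Theta+I\Theta'+Am),\qquad\Phi(y)=2^{-M}\sum_{\xi\in\{\pm1\}^M}\xi\tanh(\xi^\top y).
\end{equation}
Note that $|\Phi(y)-\Phi(y')|\le\|y-y'\|_1$. A standard martingale estimate (see Darling and Norris, 2008) reduces the stochastic network to an approximate solution of \eqref{eq:MF}.

\begin{lemma}\label{lem:noise}
Let $N$ be large and $M\le N^{1/100}$. With probability at least $1-e^{-N^{1/3}}$, the patterns have the following property for every network with $G\le N^{1/100}$, every input and every cue. Let $y(t)$ be the field of the stochastic network, and define
\[
\dot{\tilde m}=-\tilde m+\Phi(y),\qquad\tilde m(0)=\mu\ee_{a_0},\qquad\tilde y=\Theta+I\Theta'+A\tilde m .
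\]
With probability at least $1-e^{-N^{1/3}}$, both $|m-\tilde m|$ and $\|y-\tilde y\|_1$ are at most $N^{-1/5}$ for all $t\le e^{2N^{1/3}}$. In particular, $\tilde m$ is then an $N^{-1/5}$-solution of \eqref{eq:MF}.
\end{lemma}

\begin{proof}
Let $\Phi_N(y)=N^{-1}\sum_i\xi_i\tanh(\xi_i^\top y)$. Apply Hoeffding's inequality on a grid of mesh $1/N$ in the cube $|y|\le N$, which contains all possible fields. It gives $|\Phi_N-\Phi|\le2N^{-1/4}$ on the whole cube, except with probability $2M(2N^2+1)^Me^{-\sqrt N/2}$. Fix such patterns. Since $\ang{m(0)}=\Phi_N(\artanh(\mu)\,\ee_{a_0})$, the same inequality gives $|m(0)-\mu\ee_{a_0}|\le3N^{-1/4}$, except with probability $2Me^{-\sqrt N/2}$.

We have $dm=(-m+\Phi_N(y)+O(M^2G/N))\,dt+d\mathcal M$, where $\mathcal M$ is a martingale. Its coordinates have jumps of size $2/N$, at total rate at most $N$. Hence $\exp(\pm\lambda\mathcal M^a_t-4\lambda^2t/N)$ is a supermartingale for $0<\lambda\le N/2$. Taking $\lambda=N^{3/4}/8$, a coordinate moves by more than $N^{-1/4}$ during a given unit interval with probability at most $2e^{-\sqrt N/16}$. A union bound covers all coordinates and intervals. Variation of constants and integration by parts then give $|m-\tilde m|\le CN^{-1/4}$. Finally, $\|y-\tilde y\|_1\le M^2G\,|m-\tilde m|$.
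\end{proof}

\subsection*{Polynomial dynamics from random patterns}

A \emph{cubic system of size $n$} is an equation $\dot w=P(w,I)$ in at most $n$ variables, where $P$ is a sum of at most $n$ terms. Each term is a constant vector times a product of three affine functions of $(w,I)$. An affine function may involve all the variables, so such a system has of order $n^2$ coefficients. We regard a vector $Y\in\mathbb R^K$ as a pattern field that vanishes on the auxiliary patterns.

\begin{lemma}\label{lem:cubic}
Fix $Y_0\ge1$ and $\varepsilon'\in(0,1)$, and let $Q\ge Q_0(Y_0,\varepsilon')$. Take a cubic system of size $n$ and an affine output $Y(w)\in\mathbb R^K$. Suppose that $n$, $K$, all coefficients and the Lipschitz constant of $I$ are at most $Q$. Let
\[
w_0\in\mathcal D=\{w:\ |w|\le Q,\ \|Y(w)\|_1\le Y_0\}.
\]
If $M\ge K+Cn$, there is a network with $G\le Q^C$ and the following property.
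\begin{quote}
$(*)$ For every $Q^{-C}$-solution of \eqref{eq:MF} whose auxiliary overlaps start at zero, there is a $1/Q$-solution $w$ of the system, with $w(0)=w_0$, such that the pattern field satisfies $\|y-Y(w)\|_1\le\varepsilon'$ until $w$ leaves $\mathcal D$.
\end{quote}
The network is autonomous if the system does not depend on $I$.
\end{lemma}

\begin{proof}
We use parameters $Q\ll\Gamma\ll\omega\ll\Lambda\ll1/\delta$. Each is a sufficiently large absolute power of the previous one.

\emph{Step 1: weak fields.} Write the pattern field as $(Y,s,z)$, where $s$ acts on pattern $K+1$ and $z$ on the remaining auxiliary patterns. With $\xi$ uniform in $\{\pm1\}^K$, put
\[
q=\ang{\tanh'(\xi^\top Y+s)},\qquad q_3=\ang{\tanh'''(\xi^\top Y+s)} .
\]
The random sign that multiplies $s$ has been dropped by symmetry. Expanding in $z$, the terms of even order vanish, and for $a>K+1$
\[
\Phi_a=\big(q+\tfrac12q_3\|z\|_2^2\big)z_a-\tfrac13q_3z_a^3+O(\|z\|_1^5).
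\]
Let $g$ be an affine function. If $z_a=\delta g$, then $\ell=m^a/\delta$ obeys $\dot\ell=-\ell+qg$ up to terms of order $\delta^2$. If $z_a=\delta g$ and $z_b=2\delta g$, then $\ell=(2m^a-m^b)/(2\delta^3)$ obeys $\dot\ell=-\ell+q_3g^3$ to the same order. Products reduce to cubes by
\[
24\,g_1g_2g_3=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'(g_1+\sigma g_2+\sigma'g_3)^3 .
\]

Let a vector $X$ be a constant $X_0$ plus a linear combination of such variables $\ell$, and let all fields be affine in $(X,I)$. They are then affine in $(m,I)$, and so define a network. In this way we obtain any equation
\begin{equation}\label{eq:raw}
\dot X=X_0-X+q\,(\text{affine terms})+q_3\,(\text{cubic terms}),\qquad X(0)=X_0,
\end{equation}
with at most eight patterns per term. If the coefficients and $X$ are $\Lambda^{O(1)}$, an $\eta$-solution of \eqref{eq:MF} solves \eqref{eq:raw} up to $\Lambda^{O(1)}(\delta^2+\eta/\delta^3)$. For $\eta\le\delta^5$, both this error and $\|z\|_1$ are at most $1/\Lambda$.

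\emph{Step 2: fixing the sign.} The factor $q_3$ depends on $Y$ and can change sign. We add an oscillator $\zeta=\rho e^{\ii\varphi}\in\mathbb C$, a gain $\gamma\in\mathbb R$, and a vector $p$ of the same dimension as $V=(w,\zeta,\gamma)$. We take $Y=Y(w)$ and $s=\varepsilon'\re\zeta/6$, and let \eqref{eq:raw} be
\begin{align*}
\dot V&=V_0-V+q\,(0,\ii\omega\zeta,0)+q_3\,\gamma p, & V_0&=(w_0,1,\Gamma),\\
\dot p&=p_0-p+\Lambda(q_3U-qp), & U&=\big(P+w-w_0,\ 10(1-\rho^2)\zeta,\ -\Gamma-\gamma^2\big).
\end{align*}
Here $p_0$ is the initial value of $q_3U/q$. These equations have $O(n)$ terms. We argue up to the first exit from the region
\begin{equation}\label{eq:region}
|w|<Q+1,\quad\|Y(w)\|_1<Y_0+1,\quad\tfrac14<\rho<3,\quad|\gamma|<2\Gamma,\quad|p|<\Lambda .
\end{equation}
In this region $q\ge q_0=\tanh'(Y_0+2)$ and $|q_3|\le2$. By \eqref{eq:filter}, $p=\Gamma^{O(1)}$, so $\dot V=\omega\Gamma^{O(1)}$. Applying \eqref{eq:filter} again gives $p-q_3U/q=\omega\Gamma^{O(1)}/\Lambda$. Therefore
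\begin{equation}\label{eq:red}
\dot V=V_0-V+(0,\ii\omega q\zeta,0)+\kappa\gamma\,U+r,\qquad\kappa=q_3^2/q\ge0,\quad|r|\le1/\Gamma .
\end{equation}

\emph{Step 3: the oscillator keeps $\kappa$ positive on average.} For any probability law on $[-Y_0-1,Y_0+1]$, the average of $\tanh(\,\cdot+s)$ is a bounded, strictly increasing, analytic function of $s$. Its third derivative therefore vanishes on no interval. Let $b=(q_3/q)^2$, viewed as a function of $(w,\rho,\varphi)$, and let $\bar b$ be its mean over $\varphi$. By weak compactness of the set of laws, $q\bar b\ge2\kappa_0$ for some $\kappa_0>0$ that depends only on $Y_0$ and $\varepsilon'$.

The function $\mathcal B=\int_0^\varphi(b-\bar b)\,d\varphi'$ is periodic in $\varphi$. It and its first derivatives are $Q^{O(1)}$. Since $\dot\varphi=\omega q+O(1)$, while $\dot w$ and $\dot\rho$ are $\Gamma^{O(1)}$, we have $\dot{\mathcal B}=\omega(\kappa-q\bar b)+\Gamma^{O(1)}$. Integration gives
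\begin{equation}\label{eq:excite}
\int_{t'}^t\kappa\ \ge\ \kappa_0(t-t')-1/\Gamma\qquad(t'\le t).
\end{equation}

\emph{Step 4: the gain cancels $\kappa$.} The last component of \eqref{eq:red} is
\[
\dot\gamma=\Gamma-\big(1+\kappa(\Gamma+\gamma^2)\big)\gamma+r_\gamma .
\]
The damping is at least $1$, so $|\gamma|\le\Gamma+1$. It is also at least $\Gamma\kappa$, so \eqref{eq:excite} gives $|\gamma|\le3\Gamma e^{-\kappa_0\Gamma t}+4/\kappa_0$. The same equation can be written as
\[
\kappa\gamma-1=\frac{r_\gamma-\gamma-\gamma^2}{\Gamma+\gamma^2}-\frac{\dot\gamma}{\Gamma+\gamma^2}.
\]
The first term is bounded by $2$, and is $O(\kappa_0^{-2}/\Gamma)$ after time $\ln\Gamma/(\kappa_0\Gamma)$. The integral of the second is at most $\pi/\sqrt\Gamma$ in absolute value. For large $Q_0$, every interval of length at most one thus satisfies
\begin{equation}\label{eq:calib}
\Big|\int(\kappa\gamma-1)\,dt\Big|\le\frac4{\sqrt\Gamma},\qquad\int|\kappa\gamma|\,dt\le Q .
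\end{equation}

\emph{Step 5: conclusion.} By the second bound in \eqref{eq:calib}, $w$ and $\rho$ have total variation $Q^{O(1)}$ on each such interval. Integrating by parts, we may replace $\kappa\gamma$ by $1$ in their integrated equations. Up to an error $\eta_1=Q^{O(1)}/\sqrt\Gamma$, their increments over the interval are
\[
\int P(w,I)\,dt\qquad\text{and}\qquad\int\big(\cos\varphi-\rho+10(1-\rho^2)\rho\big)\,dt .
\]
The last integrand exceeds $1$ for $\rho\in[\frac14,\frac12]$ and is below $-1$ for $\rho\in[2,3]$. So $\rho$ never reaches $\frac14$ or $3$. Only the two conditions on $w$ in \eqref{eq:region} can fail.

Put $\varrho(t)=\int_0^te^{-(t-t')}(\dot w-P)\,dt'$, which is $O(\eta_1)$. The curve $\hat w=w-\varrho$ has derivative $P(w,I)+\varrho$, and is therefore a $1/Q$-solution. While $\hat w\in\mathcal D$, the conditions on $w$ in \eqref{eq:region} hold with room to spare, and
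\[
\|y-Y(\hat w)\|_1\le|s|+\|z\|_1+Q^{O(1)}\eta_1\le\varepsilon' .\qedhere
\]
\end{proof}

\subsection*{From polynomial dynamics to analog circuits}

A \emph{circuit} computes functions of real arguments $(v,I)$ through at most eight layers of gates. A gate returns $g_1g_2$, $1/g$ or $e^g$. Its arguments are complex-valued, real-affine functions of $(v,I)$ and of gates in earlier layers. The outputs of the circuit are affine in the same sense.

The circuit has \emph{height} $Q$ on a set $\mathcal D$ if two conditions hold for $v\in\mathcal D$ and $I\in[0,1]$. First, the number of gates, all coefficients and all values are at most $Q$. Second, every argument of a reciprocal has real part at least $1/Q$. All first derivatives are then $Q^{O(1)}$.

\begin{lemma}\label{lem:circuit}
Let $\dot v=F(v,I)$ be a system in $\mathbb R^4$ with output $Y(v)\in\mathbb R^K$. Suppose that $F$ and $Y$ are computed by a circuit with $n$ gates and height $Q$ on a compact set $\mathcal D$, and that $\|Y\|_1\le Y_0$ there. Let $Q$, $K$ and $I$ be as in Lemma~\ref{lem:cubic}, and let $v_0\in\mathcal D$. If $M\ge K+Cn$, there is a network with $G\le Q^C$ that has property $(*)$ for this system. It is autonomous if the circuit does not involve $I$.
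\end{lemma}

\begin{proof}
We replace the gates by dynamical variables and feed these into the equation for $v$. As long as $v\in\mathcal D$ and the error in $F$ is at most $1$, the exact value of every gate moves at speed $Q^{O(1)}$.

We claim that, for each $R\ge Q$, a gate can be replaced by a cubic subsystem of bounded size, with coefficients at most $R^C$ and the following property. If its arguments and its equations have errors at most $R^{-C}$, then its variables stay below $R^C$ and its output has error at most $1/R$. Every variable starts at the value it is meant to track.

\emph{Products and reciprocals.} Use $\dot w=\Lambda(\beta-\alpha w)$, with $(\alpha,\beta)=(1,g_1g_2)$ or $(g,1)$. If $w^*$ is the exact value, then up to the equation error $d=w-w^*$ obeys
\[
\dot d=-\Lambda\alpha d+\Lambda(\beta-\alpha w^*)-\dot w^* .
\]
The claim follows from \eqref{eq:filter}, with $\Lambda$ a large power of $R$.

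\emph{Exponentials.} Put $g'=g-\ln Q-1$, so that $\re g'\le-1$ and $|g'|\le2Q$. Let $k=\lceil R^5\rceil$ and $\lambda=1+g'/k$. Then
\[
|\lambda|^2\le1-1/k,\qquad|\lambda^k-e^{g'}|\le4Q^2/k .
\]
We obtain $\lambda^k$ as the $k$th Fourier coefficient of $1/(1-\lambda e^{\ii\varphi})$, using a resonator. With $\omega$ a large power of $k$ and $\Lambda$ a large power of $\omega$, take
\[
\dot\zeta=(\ii\omega^2+1-|\zeta|^2)\zeta,\qquad\dot u=\Lambda\big(1-(1-\lambda\zeta)u\big),\qquad\dot w=\ii k\omega^2w+\omega(u-w),
\]
with $\zeta(0)=1$. The deviations of $|\zeta|$ from $1$ and of $\dot\varphi$ from $\omega^2$, where $\varphi=\arg\zeta$, are of the order of the equation error. The estimate for reciprocals gives $|u-1/(1-\lambda e^{\ii\varphi})|\le1/\omega$. Here and below $\lambda$ denotes the exact value. Define
\[
d=e^{-\ii k\varphi}w-\lambda^k-\frac1\omega\sum_{l\ge0,\ l\ne k}\frac{\lambda^le^{\ii(l-k)\varphi}}{\ii(l-k)} .
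\]
The sum and its derivatives in $\lambda$ and $\varphi$ are $k^{O(1)}$. Differentiating, the nonresonant terms of order $\omega$ cancel, and
\[
\dot d=-\big(\omega-\ii k(\omega^2-\dot\varphi)\big)d+k^{O(1)} .
\]
By \eqref{eq:filter}, $w=\lambda^ke^{\ii k\varphi}+k^{O(1)}/\omega$. A second pair $(u_0,w_0)$, with the same $\zeta$ and the constant $\lambda_0=1-1/k$, tracks $\lambda_0^ke^{\ii k\varphi}$. Thus $eQ\,w\bar w_0/\lambda_0^k$ is within $1/(2R)$ of $e^g$. One product filter completes the proof of the claim.

Use the claim with $R=Q^4$ in the last layer. If a layer uses $R$, let the preceding layer use $Q^3R^C$, which allows for the affine combinations between them. The depth is bounded, so the result is a cubic system of size $O(n)$ with coefficients $Q^{O(1)}$. By induction on the layers, its outputs have errors at most $1/(2Q)$. Hence the error in $F$ never reaches $1$, and the error in $Y$ is at most $\varepsilon'/2$ in $\ell^1$ once $R$ in the last layer is increased by a further factor $Q$. Now apply Lemma~\ref{lem:cubic} with $Y_0+1$, $\varepsilon'/2$ and a sufficiently large power of $Q$.
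\end{proof}

\subsection*{Sequence encoding}

\paragraph{Storing a table.}
A circuit with $O(B)$ gates has of order $B^2$ coefficients. The next lemma stores $n$ symbols in each of $B^2$ of them.

\begin{lemma}\label{lem:table}
Let $B,K'\ge2$ and $L'\le nB^2$, and let $g:\{0,\dots,L'-1\}\to\{0,\dots,K'\}$. There is a circuit $T$ with $O(B)$ gates, four layers and height $(BK'^{\,n})^{O(1)}$ on $[-1,L']$, such that $|T|\le K'$ and $|T(s)-g(s)|\le1/16$ for every integer $0\le s<L'$.
\end{lemma}

\begin{proof}
Extend $g$ by zero and put $b=128K'$. Write $s=j+lB^2$, with $0\le j<B^2$ and $0\le l<n$. Define
\[
\sigma_j=\sum_{l<n}b^{-l-1}\Big\lfloor\frac b{2\pi}\arccos\frac{g(j+lB^2)}{K'}\Big\rfloor .
\]
The fractional part of $b^l\sigma_j$ is within $1/b$ of $\frac1{2\pi}\arccos(g(s)/K')$. Hence
\[
|K'\cos(2\pi b^l\sigma_j)-g(s)|\le2\pi K'/b<1/16 .
\]
By the discrete Fourier transform, there are coefficients $\hat\sigma_{kk'}$ of modulus at most one such that
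\[
S(r)=\re\sum_{k'<B}e^{2\pi\ii k'r/B}\Big(\sum_{k<B}\hat\sigma_{kk'}\,e^{2\pi\ii kr/B^2}\Big)
\]
satisfies $S(j)=b^{-j/B^2}\sigma_j$ for $0\le j<B^2$. This function has period $B^2$ and uses $2B$ exponentials and $B$ products. Since $b^{s/B^2}S(s)=b^l\sigma_j$, we can take $T(r)=K'\cos\big(2\pi b^{r/B^2}S(r)\big)$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. We take $M_0$ large whenever needed, which also makes $N$ large.

\paragraph{The target fields.}
Choose a protocol $h$ in \eqref{eq:W} of cost at most $W+\varepsilon/2$, and put $h_*=\artanh\mu$. For $0<t<\tau$ define
\[
\psi(t)=\frac{h_*+h(t)}2,\qquad\psi(t-\tau)=\frac{h_*-h(t)}2,\qquad y^*_j(t)=\psi(t)\,\ee_{a_j}+\psi(t-\tau)\,\ee_{a_{j+1}} .
\]
Under $y_j^*$, a neuron on which the two memories agree feels the field $\xi_i^{a_j}h_*$. It keeps its mean and releases no heat. Every other neuron feels $\xi_i^{a_j}h(t)$ and follows the chosen protocol. So $y_j^*$ takes the means from $\mu\xi_i^{a_j}$ to $\mu\xi_i^{a_{j+1}}$, with total heat at most $(W+\varepsilon/2)d_j$. It also takes the solution of $\dot m=-m+\Phi(y_j^*)$ from $\mu\ee_{a_j}$ to $\mu\ee_{a_{j+1}}$.

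Let $\varepsilon'$ be small in terms of $\mu$, $\tau$, $\varepsilon$ and $h$. By the Stone--Weierstrass theorem, there is a linear combination $\Psi(z)$ of exponentials of real linear forms in $z\in\mathbb C$ with
\[
\int_{-\tau}^{\tau}|\Psi(e^{\ii\pi t/\tau})-\psi(t)|\,dt\le\varepsilon' .
\]
It has one layer, and its number of gates and its height do not depend on $M$ or $N$.

\paragraph{The circuit.}
Put $B=\lfloor c_1M\rfloor$, with $c_1$ a small absolute constant. Lemma~\ref{lem:table}, with $n=\lceil L'/B^2\rceil$, gives a table $T_{\rm lab}$ for the labels. Unless the program is a cycle, it also gives a table $T_{\rm next}$ for the map $s+LI\mapsto f(s,I)$. The size bound implies $L\le N^{3c}$, and for both tables
\[
n\ln K'\le2cM^2\ln N/B^2+3c\ln N .
\]
So there is a number $Q_1\le N^{Cc}$ that bounds $M$, $J$, and the heights and Lipschitz constants of the tables.

The selector
\[
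\Pi_a(r)=1-\big(1+Q_1^{\,5-16(r-a)^2}\big)^{-1}
\]
is at least $1-Q_1^{-4}$ for $|r-a|\le\frac14$ and at most $Q_1^{-4}$ for $|r-a|\ge\frac34$. Define $\tilde f(r,I)=r+1-L\,\Pi_{L-1}(r)$ for a cycle, and $\tilde f(r,I)=T_{\rm next}(r+LI)$ otherwise.

The system consists of a clock $z\in\mathbb C$ and two registers $r_0,r_1$. It starts at $z=1$ and $r_0=r_1=0$. With $H=Q_1^{3}$ and $k\in\{0,1\}$, its equations and outputs are
\begin{align*}
\dot z&=(\ii\pi/\tau+1-|z|^2)z,\\
\dot r_k&=\alpha_k\big(\tilde f(r_{1-k},I)-r_k\big)-H\sin2\pi r_k,\qquad\alpha_k=\frac{H^2}{1+H^3|z+(-1)^k|^2},\\
Y_a&=\Psi(z)\,\Pi_a(T_{\rm lab}(r_0))+\Psi(-z)\,\Pi_a(T_{\rm lab}(r_1)),\qquad1\le a\le K .
\end{align*}
On $\mathcal D=\{|z|\le2\}\times[-1,L]^2$, this is a circuit of some height $Q$ with $H^{10}\le Q\le N^{Cc}$. Apart from $\Psi$, it has $O(B+K)$ gates. Since $\sum_{a\le K}\Pi_a\le3$, the norm $\|Y\|_1$ is bounded independently of $M$ and $N$.

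Choose $c_1$ and then $c$ small. Lemma~\ref{lem:circuit} then provides a network with $M$ patterns and $G\le Q^C\le N^{1/100}$, which tolerates errors $Q^{-C}\ge N^{-1/5}$. On the event of Lemma~\ref{lem:noise}, the field of the stochastic network is therefore within $\varepsilon'+N^{-1/5}$ of the output of a $1/Q$-solution of this system.

\paragraph{The registers follow the program.}
The clock satisfies $|z|=1+O(1/Q)$ and turns at rate $\pi/\tau+O(1/Q)$. Let $t_j$ be the time at which its phase is $j\pi$. Then $|t_{j+1}-t_j-\tau|\le1/H$ for all $j$, and $|t_j-j\tau|\le1/H$ for $j\le J$.

Put $\Delta=H^{-1/3}$. The rate $\alpha_k$ peaks at the times $t_j$ with $k\equiv j+1 \pmod 2$. It is at least $H^2/2$ on $[t_j,t_j+H^{-7/4}]$. It is at most $1$ at distance $\Delta$ or more from its peaks.

We claim that
\begin{equation}\label{eq:reg}
|r_{j\bmod2}-s_j|\le CL/H\qquad\text{on }[t_{j-1}+2\Delta,\ t_{j+1}-\Delta],
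\end{equation}
where for $j=0$ the interval starts at $0$. The claim concerns $j\le J$ for a general program, and all $j\le e^{N^{1/3}}$ for a cycle.

Suppose that $\alpha_k\le1$ and that $r_k$ is within $\frac14$ of an integer $s$. Then $d=r_k-s$ obeys $\dot d=-H\sin2\pi d+O(L)$. It stays in $[-\frac14,\frac14]$ and decays, at rate at least $4H$, to $O(L/H)$. This proves \eqref{eq:reg} for $j=0$.

Assume \eqref{eq:reg} for $j$, and let $k\equiv j+1$. For $|t-t_j|\le\Delta$, the other register is close to $s_j$ and the input, if present, equals $I_j$. So $|\tilde f-s_{j+1}|\le\frac18$. During this window the drift of $r_k$ points inwards at the ends of both $[-\frac14,L-\frac34]$ and $[s_{j+1}-\frac14,s_{j+1}+\frac14]$. At time $t_j+H^{-7/4}$,
\[
|r_k-s_{j+1}|\le\tfrac18+Le^{-H^{1/4}/2}+O(1/H)<\tfrac14 .
\]
After time $t_j+\Delta$ we have $\alpha_k\le1$, and the previous paragraph gives \eqref{eq:reg} for $j+1$. The same induction shows that the solution stays in $\mathcal D$.

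\paragraph{Replay and entropy production.}
On $[t_j+2\Delta,t_{j+1}-\Delta]$, the two registers select the memories $a_j$ and $a_{j+1}$. The fields are bounded, and the remaining part of the step has length $3\Delta$. Hence, for large $M_0$,
\begin{equation}\label{eq:L1}
\int_0^\tau\|y(t_j+t)-y_j^*(t)\|_1\,dt\le(2+\tau)\varepsilon' .
\end{equation}
For $j+1\le J$ the same bound holds with $j\tau$ in place of $t_j$.

Recall that $\dot{\tilde m}=-\tilde m+\Phi(y)$. By \eqref{eq:L1}, the errors $E_j=|\tilde m(t_j)-\mu\ee_{a_j}|$ satisfy $E_0=0$ and
\[
E_{j+1}\le e^{-\tau}E_j+(3+\tau)\varepsilon' .
\]
Together with Lemma~\ref{lem:noise}, this proves (d). The same recursion at the times $j\tau$ proves (a).

Let $h_i^*(t)$ and $u_i^*(t)$ be the deterministic field and mean of neuron $i$ under the target fields, applied on the intervals $[j\tau,(j+1)\tau]$. We always have $|h_i-\xi_i^\top y|\le M^2G/N$ and $|h_i|\le N$. The event of Lemma~\ref{lem:noise} fails with probability at most $e^{-N^{1/3}}$. So the integral of $\ang{|h_i-h_i^*|}$ over each step is at most $(3+\tau)\varepsilon'$. The exact equation $\frac d{dt}\ang{x_i}=-\ang{x_i}+\ang{\tanh h_i}$ now gives $|\ang{x_i}-u_i^*|\le C_\tau\varepsilon'$ throughout. This proves (b).

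The function $h\tanh h$ is $2$-Lipschitz and $h_i^*$ is deterministic. Therefore
\[
\big|\ang{h_i(\tanh h_i-x_i)}-h_i^*(\tanh h_i^*-u_i^*)\big|\le3\ang{|h_i-h_i^*|}+|h_i^*|\,|\ang{x_i}-u_i^*| .
\]
For small $\varepsilon'$, the integral in \eqref{eq:EP} over $n$ steps is thus at most $(W+\varepsilon/2)\sum_{j<n}d_j+\varepsilon nN/4$. The cue is a product measure with means $\pm\mu$, and the means at time $n\tau$ are within $C_\tau\varepsilon'$ of $\pm\mu$. Subadditivity of entropy gives $\mathcal S(n\tau)-\mathcal S(0)\le\varepsilon N/4$. Since $d_j\le N$, this proves (c) and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section*{Discussion}

At low load, the sequence capacity of an asymmetric associative memory is set by the number of pattern couplings and by the precision with which $N$ noisy neurons can read them. Each of the $M^2$ couplings contributes of order $\ln N$ bits on average. With $K$ proportional to $M$, the network replays arbitrary sequences of length of order $M^2\ln N/\ln M$. At fixed large $M$, its capacity is of order $\ln N$ even if the couplings are unbounded.

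To leading order, the minimal dissipation does not depend on how complex the sequence is. It depends only on how many neurons reverse, how far and how fast. The clock, the table and the branching decisions are carried by weak auxiliary fields, and add an arbitrarily small cost per neuron. An autonomous pairwise network therefore does as well as an ideal external controller. These statements concern the exact entropy production of the finite network. They do not assume that states with equal overlaps are equiprobable.

Several limitations remain. The constant $c$ given by the proof is very small, so the results describe scaling and not networks of practical size. Replay is proved for long finite times, not in the stationary state. The auxiliary patterns drive the memories without feedback, so branches are selected by the input and not by the cue. For unbounded couplings, the bounds on the capacity differ by a factor $M$. It would be interesting to extend the capacity law to all $M\ll N$, and to find out how much of it a local learning rule can reach.

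\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aguilera, M. and De Martino, D. (2026). Storing infinite dynamical attractors in nonreciprocal associative neural networks. arXiv:2609.07341.
\item Aguilera, M., De Martino, D., Garashchuk, I., and Sinelshchikov, D. (2025). Nonequilibrium thermodynamics of associative memory continuous-time recurrent neural networks. arXiv:2511.11150.
\item Amari, S.-I. (1972). Learning patterns and pattern sequences by self-organizing nets of threshold elements. \emph{IEEE Transactions on Computers}, C-21:1197--1206.
\item Beiran, M., Dubreuil, A., Valente, A., Mastrogiuseppe, F., and Ostojic, S. (2021). Shaping dynamics with multiple populations in low-rank recurrent networks. \emph{Neural Computation}, 33:1572--1615.
\item Bournez, O. and Pouly, A. (2020). A universal ordinary differential equation. \emph{Logical Methods in Computer Science}, 16(1).
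\item Branicky, M. S. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoretical Computer Science}, 138:67--100.
\item Darling, R. W. R. and Norris, J. R. (2008). Differential equation approximations for Markov chains. \emph{Probability Surveys}, 5:37--79.
\item D\"uring, A., Coolen, A. C. C., and Sherrington, D. (1998). Phase diagram and storage capacity of sequence processing neural networks. \emph{Journal of Physics A}, 31:8607--8621.
\item Esposito, M., Kawai, R., Lindenberg, K., and Van den Broeck, C. (2010). Finite-time thermodynamics for a single-level quantum dot. \emph{EPL}, 89:20003.
\item Funahashi, K. and Nakamura, Y. (1993). Approximation of dynamical systems by continuous time recurrent neural networks. \emph{Neural Networks}, 6:801--806.
\item Guyon, I., Personnaz, L., Nadal, J.-P., and Dreyfus, G. (1988). Storage and retrieval of complex sequences in neural networks. \emph{Physical Review A}, 38:6365--6372.
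\item Horne, B. G. and Hush, D. R. (1996). Bounds on the complexity of recurrent neural network implementations of finite state machines. \emph{Neural Networks}, 9:243--252.
\item Indyk, P. (1995). Optimal simulation of automata by neural nets. In \emph{STACS 95}, pages 337--348.
\item Paterson, M. S. and Stockmeyer, L. J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM Journal on Computing}, 2:60--66.
\item Rooke, S., Krotov, D., Balasubramanian, V., and Wolpert, D. (2026). Stochastic thermodynamics of associative memory. arXiv:2601.01253.
\item Siegelmann, H. T. and Sontag, E. D. (1994). Analog computation via neural networks. \emph{Theoretical Computer Science}, 131:331--360.
\item Sompolinsky, H. and Kanter, I. (1986). Temporal association in asymmetric neural networks. \emph{Physical Review Letters}, 57:2861--2864.
\item Yarotsky, D. and Zhevnerchuk, A. (2020). The phase diagram of approximation rates for deep neural networks. In \emph{Advances in Neural Information Processing Systems 33}.
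\end{list}}

\end{document}
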